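# How Narrow Can Utility Constraints Be in Sequential Games?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernasconi-de-Luca et al. [2021] proposed to exploit an unknown human opponent while keeping the human's expected utility between two thresholds in every round. We ask how close these thresholds can be. We allow the human to learn, by changing expected payoffs by at most $\nu\ge0$ per round. In a game with $N$ opponent sequences, the natural statistical error at round $t$ is $\sqrt{N/t}+(N\nu)^{1/3}$. We show that the human's utility can be controlled much more precisely than this. If some strategies, unknown to the agent, move it above and below the target by more than the statistical error, then a band of width $\tilde O(1/\sqrt t+\nu^{1/3})$ can be held, *whatever the size of the game*. At the same time, the agent attains the optimal regret rate for a single threshold. Lower bounds show that the width and the condition are tight up to logarithmic factors. In particular, the attainable precision jumps by a polynomial factor in $N$ at a critical margin. The width bound is new even for a fixed opponent.

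## 1 Introduction

A person who always loses against a program stops playing, and so does a person who always wins. Bernasconi-de-Luca et al. [2021] model this by requiring the human's expected utility to lie in a *band* $[\alpha,\beta]$ at each repetition of a sequential game. Their algorithm only uses strategies that respect the band for every opponent in a confidence region. No such strategy need exist until the region is small, so their experiments start with unconstrained "blank games". They assume a fixed human and leave learning humans open.

Having *two* thresholds raises a question that does not arise with one. Under a single threshold, an uncertain agent can err on the safe side. A narrow band has no safe side. How narrow can the band be, and how much payoff does narrowness cost? One might expect that the band must widen with the game, since there is more to learn, and that regret must grow as the band shrinks. Above a critical margin, neither happens.

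**Original contributions.** Let $w:=\beta-\alpha$, let $N$ be the number of the human's sequences, and let $\nu$ bound the human's speed of change. The *margin* $\gamma$ is the slack with which each threshold can be met separately. Unlike the slack with which both can be met together, it need not vanish with $w$.

We determine, up to logarithmic factors, the smallest worst-case error with which the human's utility can be held at a target in round $t$. For $\gamma\le1/8$, and with errors capped at one, it is as follows.

| Margin of the target | Optimal error |
|---|---|
| $\gamma\gtrsim\sqrt{N/t}+(N\nu)^{1/3}$ | $1/\sqrt t+\nu^{1/3}$ |
| $\gamma\lesssim\sqrt{N/t}+(N\nu)^{1/3}$ | $\sqrt{N/t}+(N\nu)^{1/3}$ |

The first rate is that of estimating the bias of a single drifting coin. One algorithm, CROSS-FADE, attains both rates without knowing $\gamma$. Up to logarithmic factors, it holds a band of width $w$ after $1/w^2+N/\gamma^2$ blank games, against every human of speed at most $\min\{w^3,\gamma^3/N\}$. Each of these four terms is necessary. Its regret against the true constrained optimum of each round is
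$$\tilde O\left(\frac{\sqrt{NT}+(N\nu)^{1/3}\,T}{\gamma}\right),$$
which does not involve $w$ and is optimal among agents that hold the band. Finally, we show that the agent has to prepare for change. If it has sublinear regret against fixed humans, its precision against moving humans depends on $N$ again.

All proofs are in Appendices A, B, and C.

**Related works.** Per-round constraints have been studied for bandits [Pacchiano et al., 2021], tree-form problems [Bernasconi et al., 2022], and Markov decision processes [Liu et al., 2021; Stradi et al., 2025]. The sharpest dependence on slack that we know is due to Zuo and Stradi [2026], who also allow adversarial losses. Given a baseline with slack $d$, they obtain regret $\tilde O(\sqrt T/\varrho+1/(d\varrho))$, with polynomial factors in the problem size. Here $\varrho$ is the largest slack common to all constraints. For a band, $\varrho=\min\{\gamma,w/2\}$, so such bounds are at least $\sqrt T/w$. They are essentially linear in $T$ at widths for which we still obtain $\tilde O(\sqrt T)$.

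For changing environments, Ding and Lavaei [2023] bound cumulative violations, and Hamoud et al. [2025] obtain zero violation in online convex optimization with slowly changing constraints. Cube-root rates under drift are classical [Barve and Long, 1997; Besbes et al., 2014; Krishnamurthy and Gopalan, 2021]. Thus, the second row of the table has a familiar form. To our knowledge, the first row, its compatibility with optimal regret, and the jump between the rows are new.

Our exploration rule adapts log-barrier and inverse-gap designs, and their induction over epochs, from contextual bandits [Abe and Long, 1999; Agarwal et al., 2014; Simchi-Levi and Xu, 2022]. Our lower bounds build on the hidden-action argument of Auer et al. [2002] and the unexplored-window argument of Garivier and Moulines [2011]. Sahu and Wells [2026] find a related conflict between regret and adaptive inference.

## 2 Preliminaries

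**Sequence form.** An agent $i$ and a human $j$ play a known finite extensive-form game with perfect recall and payoffs $u_i,u_j\in[0,1]$. For a terminal node $z$, let $\sigma_i(z)$ and $\sigma_j(z)$ be the players' sequences leading to $z$, and let $p_c(z)$ be the product of the chance probabilities on that path. The sequence-form strategy polytopes are $\mathcal X$ and $\mathcal Y$. Under $x\in\mathcal X$ and $y\in\mathcal Y$, node $z$ has probability $p_c(z)\,x[\sigma_i(z)]\,y[\sigma_j(z)]$. The expected payoffs are bilinear forms $x^\top U_iy$ and $x^\top U_jy$.

**Additional notation.** For a sequence $\sigma$ of the human, define the linear function
$$\pi_\sigma(x):=\sum_{z:\,\sigma_j(z)=\sigma}p_c(z)\,x[\sigma_i(z)].$$
Sequences with $\pi_\sigma\equiv0$ do not affect payoffs. Let $\Sigma$ be the set of the others, and let $N:=|\Sigma|$. A play ends with the human's sequence equal to $\sigma$ with probability $\pi_\sigma(x)y[\sigma]$. For $U\in\{U_i,U_j\}$, we have
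$$0\le(U^\top x)[\sigma]\le\pi_\sigma(x),\qquad\sum_{\sigma\in\Sigma}\pi_\sigma(x)\,y[\sigma]=1.\tag{1}$$
We write $[n]:=\{1,\dots,n\}$ and $u_+:=\max\{u,0\}$.

## 3 Exploiting opponents within a narrow band

Fix $0\le\alpha\le\beta\le1$, with width $w:=\beta-\alpha$ and midpoint $\mu:=(\alpha+\beta)/2$. The case $w=0$ is an exact target.

In round $t\in[T]$, the agent selects $x^t\in\mathcal X$. The human selects $y^t\in\mathcal Y$, possibly depending on $x^t$ and on the whole past. The game is played, and the agent observes the human's sequence $\sigma^t$. Let $f_t(x):=x^\top U_iy^t$ and $g_t(x):=x^\top U_jy^t$.

**Definition 1** (Speed). *The human has speed $\nu\in[0,1]$ if $|f_{t+1}(x)-f_t(x)|\le\nu$ and $|g_{t+1}(x)-g_t(x)|\le\nu$ for all $t$ and $x\in\mathcal X$.*

A fixed human has speed zero. A human running multiplicative weights over pure strategies with step size $\eta$ has speed $\eta$, because one update multiplies each probability by at least $e^{-\eta}$.

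**Definition 2** (Margin). *The margin in round $t$ is $\gamma_t:=\min\{\max_{\mathcal X}g_t-\alpha,\ \beta-\min_{\mathcal X}g_t\}$.*

We assume that the band is always feasible, that is, $\gamma_t\ge0$. Let
$$\mathrm{OPT}_t:=\max\{f_t(x):x\in\mathcal X,\ g_t(x)\in[\alpha,\beta]\}.$$
The regret and the violation of a strategy are
$$r_t(x):=\mathrm{OPT}_t-f_t(x),\qquad v_t(x):=\operatorname{dist}(g_t(x),[\alpha,\beta]).$$
The cumulative regret is $R^T:=\sum_tr_t(x^t)$. Its benchmark ranges over all feasible strategies, including those that the agent cannot certify. Our bounds are expressed through
$$\omega(m,t):=\sqrt{m/t}+(m\nu)^{1/3},\qquad\ell:=\lceil\ln(14NT/\delta)\rceil,$$
where $\delta\in(0,1)$ is the failure probability.

**Overview of our results.** CROSS-FADE works on two time scales. Once per epoch, it uses a coarse estimate of the human to select three nearly optimal strategies, called *anchors* (Section 4). One explores, one raises the human's utility, and one lowers it. In every round, it measures the utilities of the anchors in use and adjusts their mixture (Section 5). This involves only six numbers, so its error has no polynomial dependence on $N$.

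The difficulty is that anchors must be replaced, and a new anchor is known only coarsely. We therefore introduce it gradually, so that its weight is small for as long as its measurement is poor.

Let $k_*$ be the largest integer with $32000\,N\ell\nu\,8^{k_*}\le1$, with $k_*=\infty$ if $\nu=0$. We assume $k_*\ge0$, since otherwise Theorem 2 holds for any agent. Epoch $k=0,1,\dots$ lasts $2L_k$ rounds, where
$$\epsilon_k:=2^{-\min\{k,k_*\}},\qquad L_k:=1600\,N\ell/\epsilon_k^2,\qquad\text{so that}\quad\nu L_k\le\epsilon_k/20.\tag{2}$$
Let $I_k\subseteq[T]$ consist of the rounds of epochs $k$ and $k+1$.

The anchors of epoch $k$ are $\xi_k^q$, for $q\in\{0,+,-\}$. Their total weight in round $t$ is $\phi_k(t)$. In epoch $0$ we set $\phi_0(t)=1$. In the $m$-th round of epoch $k\ge1$ we set $\phi_k(t)=\min\{1,m/L_k\}$ and $\phi_{k-1}(t)=1-\phi_k(t)$. All other weights are zero. Finally, $\Theta$ is the set of distributions on $\{0,+,-\}$ with all entries at least $1/100$.

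---
**Algorithm 1** CROSS-FADE$(\alpha,\beta,\nu,T,\delta)$

For each epoch $k=0,1,\dots$:

1. Build the estimates $\hat f_k,\hat g_k$ and the error bound $b_k$ (Subsection 4.1).
2. Compute the anchors $\xi_k^0,\xi_k^+,\xi_k^-$ (Subsection 4.2).
3. In each round $t$ of the epoch:
   - set $\xi^{q,t}:=\sum_h\phi_h(t)\,\xi_h^q$ for each $q$;
   - select $\theta^t\in\Theta$ (Section 5);
   - play $x^t:=\sum_q\theta^t[q]\,\xi^{q,t}$ and observe $\sigma^t$.

---

## 4 How to select the anchors

### 4.1 Building coarse estimates

Let $\tilde y^t[\sigma]:=\mathbb 1\{\sigma^t=\sigma\}/\pi_\sigma(x^t)$ for $\sigma\in\Sigma$, and zero elsewhere. The exploring anchors make the denominators positive. The functions $\tilde f_t(x):=x^\top U_i\tilde y^t$ and $\tilde g_t(x):=x^\top U_j\tilde y^t$ are conditionally unbiased for $f_t(x)$ and $g_t(x)$.

We start from $\hat f_0=\hat g_0=0$ and $b_0=1$. Afterwards, $\hat f_{k+1}$ and $\hat g_{k+1}$ are the averages of $\tilde f_t$ and $\tilde g_t$ over the second half of epoch $k$, and
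$$b_{k+1}(x):=\epsilon_k\big(2+\chi_k(x)\big),\qquad\chi_k(x):=\frac1N\sum_{\sigma\in\Sigma}\frac{\pi_\sigma(x)}{\pi_\sigma(\xi_k^0)}.$$

**Lemma 1.** *With probability at least $1-2NTe^{-\ell}$, the bounds $|\hat f_k-f_t|\le b_k$ and $|\hat g_k-g_t|\le b_k$ hold on $\mathcal X$ for all $k$ and all $t\in I_k$.*

We call this event $\mathcal E$.

### 4.2 Constructing the anchors

The margin is the rate at which violation can be exchanged for regret. This suggests measuring a strategy by $G_t:=\frac{\gamma_t}2r_t+v_t$.

**Lemma 2.** *In every round $t$:*

*(a) $v_t/2\le\lambda r_t+v_t\le2G_t$ on $\mathcal X$, for all $\lambda\in[0,\gamma_t/2]$.*

*(b) $|G_{t+1}-G_t|\le4\nu$ on $\mathcal X$.*

*(c) For each $s\in[0,\gamma_t]$, some $x$ satisfies $g_t(x)\ge\alpha+s$ and $\lambda r_t(x)+v_t(x)\le3s/2$ for all $\lambda\in[0,\gamma_t/2]$. The same holds with $g_t(x)\le\beta-s$ as the first condition.*

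The agent uses pessimistic estimates of the margin and of the penalized payoff:
$$\hat\gamma_k:=\Big(\min\big\{\max_{\mathcal X}(\hat g_k-b_k)-\alpha,\ \beta-\min_{\mathcal X}(\hat g_k+b_k)\big\}\Big)_+,$$
$$F_k(x):=\tfrac12\hat\gamma_k\hat f_k(x)-\operatorname{dist}(\hat g_k(x),[\alpha,\beta])-2b_k(x).$$
With $\mathcal K_k:=\{x\in\mathcal X:F_k(x)\ge\max_{\mathcal X}F_k-100\epsilon_k\}$, the anchors are
$$\xi_k^0\in\operatorname*{argmax}_{x\in\mathcal X}\Big\{F_k(x)+\frac{100\epsilon_k}N\sum_{\sigma\in\Sigma}\ln\pi_\sigma(x)\Big\},$$
$$\xi_k^+\in\operatorname*{argmax}_{\mathcal K_k}(\hat g_k-b_k),\qquad\xi_k^-\in\operatorname*{argmin}_{\mathcal K_k}(\hat g_k+b_k).$$
Since $b_k$ is affine, an epoch requires a constant number of linear programs and one concave maximization, all of polynomial size. We assume that they are solved exactly.

The logarithmic term ensures that a strategy can be poorly estimated only if it is far from optimal.

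**Lemma 3.** *On $\mathcal E$, we have $b_k\le7\epsilon_k+G_t/40$ on $\mathcal X$ for all $k$ and all $t\in I_k$.*

**Theorem 1.** *On $\mathcal E$, for all $k$ and all $t\in I_k$:*

*(a) Each anchor $\xi$ of epoch $k$ has $v_t(\xi)\le256\epsilon_k$ and $\gamma_tr_t(\xi)\le512\epsilon_k$.*

*(b) If $\gamma_t\ge40\epsilon_k$, then $\hat\gamma_k\ge\gamma_t/2$, $g_t(\xi_k^+)\ge\alpha+23\epsilon_k$, and $g_t(\xi_k^-)\le\beta-23\epsilon_k$.*

When the band is narrow, every anchor may lie outside it. It remains to find the right mixture.

## 5 How to hold the human's expected utility

In epoch $0$, let $\theta^t$ be uniform. For $k\ge1$, define
$$\rho_k:=\min_{n\in[L_{k-1}]}\big\{\nu n+120\sqrt{\ell/n}\big\},$$
and let $n_k$ attain the minimum. In round $t$ of epoch $k$, for $h\in\{k-1,k\}$, the agent computes
$$S_{t,h}:=\sum_{s=t-n_k}^{t-1}\phi_h(s),\qquad\bar g_{t,h}^q:=\min\Big\{1,\ \frac1{S_{t,h}}\sum_{s=t-n_k}^{t-1}\phi_h(s)\,\tilde g_s(\xi_h^q)\Big\},$$
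with $\bar g_{t,h}^q:=0$ if $S_{t,h}=0$. It then sets
$$\bar g_t^q:=\sum_h\phi_h(t)\,\bar g_{t,h}^q,\qquad\theta^t\in\operatorname*{argmin}_{\theta\in\Theta}\Big|\sum_q\theta[q]\,\bar g_t^q-\mu\Big|.$$

An anchor that has reached weight $\phi$ has collected at least about $n_k\phi^2$ samples in the window. Its error is thus at most about $1/(\phi\sqrt{n_k})$. This error enters the mixture multiplied by $\phi$, and the weight cancels.

**Lemma 4.** *With probability at least $1-12Te^{-\ell}$, we have $|\bar g_t^q-g_t(\xi^{q,t})|\le\rho_k$ for all $q$, all $k\ge1$, and all rounds $t$ of epoch $k$.*

We can now state our main result.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Against any human of speed $\nu$, with probability at least $1-\delta$, CROSS-FADE satisfies, for all $t\in[T]$:*

*(i) $\gamma_t\,r_t(x^t)\le C\,\omega(N\ell,t)$;*

*(ii) $v_t(x^t)\le C\,\omega(N\ell,t)$;*

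*(iii) if $\gamma_t\ge C\,\omega(N\ell,t)$, then*
$$|g_t(x^t)-\mu|\le\max\{w/2,\ C\,\omega(\ell,t)\}.$$

*In case (iii), the band is therefore respected whenever $w\ge2C\,\omega(\ell,t)$. If $\gamma_t\ge\gamma>0$ for all $t$, then $R^T\le\frac C\gamma\big(2\sqrt{N\ell T}+(N\ell\nu)^{1/3}T\big)$ on the same event.*

The hypothesis of (iii) forces $N\le T$, so $\ell\le\lceil\ln(14T^2/\delta)\rceil$. Hence the width can be bounded with no reference to the game at all.

Against a fixed human, a known safe strategy removes the blank games. We use the baseline-mixing device of Stradi et al. [2025].

**Corollary 1.** *Let the human be fixed, with margin $\gamma>0$, and let $w>0$. With probability at least $1-\delta$, CROSS-FADE with $\nu=0$ has $\sum_tv_t(x^t)=O(N\ell/\gamma+\ell/w)$.*

*Suppose also that the agent knows $d>0$ and a strategy giving the human a utility in $[\alpha+d,\beta-d]$. Then it can respect the band in all rounds with probability at least $1-\delta$, with*
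$$\mathbb E[R^T]=O\Big(\frac{\sqrt{N\ell T}}\gamma+\frac{N\ell}{d\gamma}+\frac{\ell}{dw}\Big)+\delta T.$$

Compared with bounds in terms of the common slack $\min\{\gamma,w/2\}$, the width now multiplies neither $\sqrt T$ nor a power of $N$.

## 6 How narrow the band can be

Let $\mathcal G_K$ be the following game. The agent picks $a\in\{0,\dots,K\}$. The human sees $a$ and answers with a bit, which is the human's payoff. The agent's payoff is $\mathbb 1\{a\ne0\}$. Here $N=2(K+1)$. The humans in this section fix their strategies in advance, and the agent may randomize.

**Theorem 3.** *Fix $K\ge50$, $\nu\in[0,1]$, a round $t$, a band containing $1/2$, and any agent for $\mathcal G_K$. Put $\Delta_m:=\min\{1,\omega(m,t)\}/100$. For each item below there is a human of speed $\nu$, with the stated margin in all rounds, against whom the stated event has probability at least $1/3$.*

*(a) Margin at least $1/8$, and $|g_t(x^t)-1/2|\ge\Delta_1/2$.*

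*(b) Margin at least $\Delta_K/4$, and $g_t(x^t)\ge1/2+\Delta_K/8$.*

*(c) Given $\beta=1/2$, $\gamma\in[\Delta_K,1/4]$, and a nonempty $W\subseteq[t]$: margin at least $\gamma$, and either the band is violated in a round of $W$ or $\sum_{s\in W}r_s(x^s)\ge|W|\Delta_K/(16\gamma)$.*

With $\alpha=\beta=1/2$, items (a) and (b) and Theorem 2 give the table in the introduction. Item (a) for a band centered at $1/2$, and item (b) for $\beta=1/2$, give the necessary number of blank games and the speed limit. Item (c) includes $\alpha=0$, so a single threshold already forces our regret rate.

CROSS-FADE uses an upper bound on the speed. The next result shows that no agent can combine its precision with sublinear regret against fixed humans. Let $\mathcal G_K'$ be $\mathcal G_K$ with the agent's payoff changed to $\mathbb 1\{a=0\}$.

**Theorem 4.** *Let $K\ge50$, $\nu\in(0,1]$, $T\ge16/\nu$, $\mu=1/2$, and $0<w\le\min\{1/8,\sqrt{K\nu}/10\}$. Suppose that an agent for $\mathcal G_K'$ has $\mathbb E[R^T]\le\nu T/100$ against every fixed human with margin at least $1/4$. Then some human of speed $\nu$ and margin at least $1/4$ makes it violate the band after round $T/2$, with probability at least $1/2$.*

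For example, let $K\approx\nu^{-2/3}$ with $\nu$ small. An agent prepared for speed $\nu$ holds a width of $\tilde O(\nu^{1/3})$. An agent as in Theorem 4 fails at a width of order $\nu^{1/6}$.

## 7 Conclusions and future directions

Above a critical margin, the size of the game determines how fast the agent learns to exploit the human, but not how precisely it can set the human's utility.

Our bounds leave logarithmic gaps, the constants are large, and we have not evaluated the algorithm empirically. Regret is measured against the strategies that the human actually used, so it does not reward influencing how the human learns. Two questions remain open: the optimal width for several simultaneous bands, and an upper bound matching Theorem 4.

## A Proofs omitted from Section 4

We first record a standard martingale bound. In its applications, the past of round $s$ includes $x^s$ and $y^s$.

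**Lemma 5.** *Let $X_1,\dots,X_n\in[0,M]$ be adapted, with conditional means $m_s$, and let $M$ be determined at the start. For fixed $\lambda\in(0,1]$, with probability at least $1-2e^{-\ell}$,*
$$\Big|\sum_s(X_s-m_s)\Big|\le\lambda\sum_sm_s+\frac{M\ell}\lambda.$$

*Proof.* For $|u|\le1$, the conditional mean of $e^{uX_s/M}$ is at most $\exp((e^u-1)m_s/M)\le\exp((u+u^2)m_s/M)$. Hence $\exp\big(\sum_s[u(X_s-m_s)-u^2m_s]/M\big)$ has mean at most one. Apply Markov's inequality with $u=\pm\lambda$. $\square$

**Proof of Lemma 1.** The claim for $k=0$ is immediate. Let $\hat y$ and $\bar y$ be the averages of $\tilde y^s$ and $y^s$ over the second half of epoch $k$. In those rounds, $\pi_\sigma(x^s)\ge\pi_\sigma(\xi_k^0)/100$. Lemma 5, with $M=100/\pi_\sigma(\xi_k^0)$ and $\lambda=\epsilon_k$, gives
$$|\hat y[\sigma]-\bar y[\sigma]|\le\epsilon_k\bar y[\sigma]+\frac{\epsilon_k}{N\pi_\sigma(\xi_k^0)}.$$
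Take a union bound over at most $NT$ pairs $(\sigma,k)$. Multiplying by $\pi_\sigma(x)$, summing, and using (1), we get $|x^\top U(\hat y-\bar y)|\le\epsilon_k(1+\chi_k(x))$ for all $x$ and both matrices $U$. Replacing $\bar y$ by $y^t$, with $t\in I_{k+1}$, adds at most $\nu(L_k+2L_{k+1}+2L_{k+2})\le\epsilon_k$, by (2). $\square$

**Proof of Lemma 2.** (a) We claim that $\gamma_tr_t+v_t\ge0$. This is clear for feasible strategies. Suppose that $g_t(x)=\beta+v$ with $v>0$. Mixing $x$ with a minimizer of $g_t$ reaches the value $\beta$ at a weight of at most $v/(v+\gamma_t)$. The agent's payoff falls by at most that weight, so $r_t(x)\ge-v/(v+\gamma_t)$. The case $g_t(x)<\alpha$ is symmetric. The claim gives $\lambda r_t\ge-v_t/2$ and $(\gamma_t-\lambda)r_t+v_t\ge0$, which are the two inequalities.

(b) Let $\Phi_t:=\gamma_tf_t/2-v_t$. By (a), $G_t\ge0$, with equality at an optimal strategy. Hence $G_t=\max_{\mathcal X}\Phi_t-\Phi_t$. Each of $\gamma_t,f_t,v_t$ changes by at most $\nu$ per round, and $\gamma_t,f_t\in[0,1]$. Thus $\Phi_t$ changes by at most $2\nu$, and $G_t$ by at most $4\nu$.

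(c) For $s=0$, take an optimal strategy. Otherwise, since $g_t(\mathcal X)$ is an interval, some $\bar x$ has $g_t(\bar x)=\max\{\alpha+\gamma_t,\min_{\mathcal X}g_t\}$. This value lies in $[\alpha,\beta+\gamma_t]$, so $\lambda r_t(\bar x)+v_t(\bar x)\le3\gamma_t/2$. Mix $\bar x$, at weight $s/\gamma_t$, with an optimal strategy, and use convexity of $v_t$. The other case is symmetric. $\square$

**Two inequalities.** Move from $\xi_k^0$ towards any $x\in\mathcal X$. Optimality of $\xi_k^0$ and concavity of $F_k$ give
$$100\epsilon_k\big(\chi_k(x)-1\big)\le F_k(\xi_k^0)-F_k(x).\tag{3}$$
Since $\chi_k\ge0$, this implies $\xi_k^0\in\mathcal K_k$.

Now assume $\mathcal E$ and let $t\in I_k$. Then $\hat\gamma_k\le\gamma_t\le1$. Put $\Gamma:=\frac12\hat\gamma_kr_t+v_t$, so that $v_t/2\le\Gamma\le2G_t$ by Lemma 2(a). The first two terms of $F_k$ differ from $\frac12\hat\gamma_k\mathrm{OPT}_t-\Gamma$ by at most $3b_k/2$. Therefore $-4b_k\le F_k-\frac12\hat\gamma_k\mathrm{OPT}_t+\Gamma\le0$, and
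$$F_k(x')-F_k(x)\le\Gamma(x)+4b_k(x)-\Gamma(x')\qquad\text{for all }x,x'\in\mathcal X.\tag{4}$$

**Proof of Lemma 3.** We use induction on $k$. The case $k=0$ holds because $b_0=\epsilon_0=1$. Let $t\in I_k$ be the first round of epoch $k+1$. By (3), (4), and the induction hypothesis,
$$b_{k+1}\le3\epsilon_k+\frac{2G_t+4b_k}{100}\le3.28\,\epsilon_k+0.021\,G_t.$$
For $t'\in I_{k+1}$, Lemma 2(b) and (2) give $G_t\le G_{t'}+8\nu(L_{k+1}+L_{k+2})\le G_{t'}+\epsilon_k$. Hence $b_{k+1}\le3.5\,\epsilon_k+G_{t'}/40$. Since $\epsilon_k\le2\epsilon_{k+1}$, the induction is complete. $\square$

**Proof of Theorem 1.** (b) Let $x_s$ be the strategy of Lemma 2(c) with $g_t(x_s)\ge\alpha+s$. Both $G_t(x_s)$ and $\Gamma(x_s)$ are at most $3s/2$. Lemma 3 gives $b_k(x_s)\le7\epsilon_k+3s/80$, and so
$$(\hat g_k-b_k)(x_s)\ge\alpha+\tfrac{37}{40}s-14\epsilon_k.\tag{5}$$
For $s=\gamma_t\ge40\epsilon_k$, the right side is at least $\alpha+\gamma_t/2$. Together with the symmetric bound, this gives $\hat\gamma_k\ge\gamma_t/2$.

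For $s=40\epsilon_k$, inequality (4) gives $\max F_k-F_k(x_s)\le60\epsilon_k+34\epsilon_k$, so $x_s\in\mathcal K_k$. By (5) and the definition of $\xi_k^+$,
$$g_t(\xi_k^+)\ge(\hat g_k-b_k)(\xi_k^+)\ge\alpha+23\epsilon_k.$$
The bound for $\xi_k^-$ is symmetric.

(a) An optimal strategy $x^*$ has $\Gamma(x^*)=G_t(x^*)=0$, and hence $b_k(x^*)\le7\epsilon_k$. Every anchor $\xi$ lies in $\mathcal K_k$. By (4),
$$-100\epsilon_k\le F_k(\xi)-F_k(x^*)\le28\epsilon_k-\Gamma(\xi).$$
Thus $\Gamma(\xi)\le128\epsilon_k$, which gives $v_t(\xi)\le256\epsilon_k$ and $\hat\gamma_kr_t(\xi)\le256\epsilon_k$. If $\gamma_t\ge40\epsilon_k$, part (b) yields $\gamma_tr_t(\xi)\le512\epsilon_k$. Otherwise this follows from $r_t\le1$. $\square$

## B Proofs omitted from Section 5

**Proof of Lemma 4.** Fix a round $t$ of epoch $k$, an index $h\in\{k-1,k\}$, and $q$. Write $n=n_k$, $S=S_{t,h}$, and $\phi=\phi_h(t)$. These three numbers are deterministic.

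Let $X_s:=\phi_h(s)\tilde g_s(\xi_h^q)$. This is zero unless the anchor was computed before round $s$, so the sequence is adapted. Its conditional mean is $\phi_h(s)g_s(\xi_h^q)\le\phi_h(s)$. Since $x^s\ge\phi_h(s)\xi_h^q/100$ coordinatewise, (1) gives $X_s\in[0,100]$.

If $S\ge100\ell$, apply Lemma 5 with $\lambda=\sqrt{100\ell/S}$. Together with the speed bound, it gives
$$|\bar g_{t,h}^q-g_t(\xi_h^q)|\le\nu n+20\sqrt{\ell/S}.$$
If $0<S<100\ell$, the same bound is trivial, since the left side is at most one.

The function $\phi_h$ changes by at most $1/L_h\le1/n$ per round. Hence, if $\phi\ge2/n$,
$$S\ge\sum_{u=1}^n\Big(\phi-\frac un\Big)_+\ge\frac n2\Big(\phi-\frac1n\Big)^2\ge\frac{n\phi^2}8.$$
It follows that
$$\phi\,|\bar g_{t,h}^q-g_t(\xi_h^q)|\le\phi\,\nu n+60\sqrt{\ell/n}.$$
This also holds if $\phi<2/n$, as the left side is then below $2/n$. Sum over the two values of $h$, and take a union bound over at most $6T$ triples $(t,h,q)$. $\square$

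**Proof of Theorem 2.** Take $C=10^5$. If $k_*<0$, then $C\omega(N\ell,t)>1$, so (i) and (ii) are trivial and (iii) is vacuous. Otherwise, work on the events of Lemmas 1 and 4. They hold together with probability at least $1-14NTe^{-\ell}\ge1-\delta$. Let $t$ be a round of epoch $k$.

*Step 1: the parameters.* If $k\le k_*$, then $t\le3L_k$, so $\epsilon_k\le70\sqrt{N\ell/t}$. If $k>k_*$, maximality of $k_*$ gives $\epsilon_k\le64(N\ell\nu)^{1/3}$. In both cases,
$$\epsilon_k\le70\,\omega(N\ell,t).\tag{6}$$
Let $k\ge1$. Choosing $n=L_{k-1}$ in the definition of $\rho_k$ gives $\rho_k\le(\frac1{20}+3)\epsilon_{k-1}\le7\epsilon_k$. Choosing $n=\min\{L_{k-1},\lceil(\ell/\nu^2)^{1/3}\rceil\}$ gives
$$\rho_k\le122(\ell\nu)^{1/3}+6\epsilon_k/\sqrt N\le542\,\omega(\ell,t).\tag{7}$$
The last step uses (6) and $\omega(N\ell,t)\le\sqrt N\,\omega(\ell,t)$.

*Step 2: parts (i) and (ii).* The strategy $x^t$ is a mixture of anchors from epochs $h$ with $t\in I_h$ and $\epsilon_k\le\epsilon_h\le2\epsilon_k$. Theorem 1(a) and convexity give
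$$v_t(x^t)\le512\epsilon_k,\qquad\gamma_tr_t(x^t)\le1024\epsilon_k.\tag{8}$$
Now use (6).

*Step 3: part (iii).* By (6), the hypothesis implies $\gamma_t\ge80\epsilon_k$, which is all that we use. In particular $k\ge1$, and Theorem 1(b) applies to both $h=k-1$ and $h=k$.

Put weight $0.98$ on $\xi_h^+$ and weight $0.01$ on each other anchor of epoch $h$. The human's utility is then at least
$$\alpha+(0.98\cdot23-0.02\cdot256)\,\epsilon_h\ge\alpha+17\epsilon_k\ge\alpha+2\rho_k.$$
Averaging over $h$ with weights $\phi_h(t)$, we see that some $\theta\in\Theta$ gives utility at least $\alpha+2\rho_k$. Symmetrically, some $\theta\in\Theta$ gives utility at most $\beta-2\rho_k$.

By Lemma 4, the estimated utility of every $\theta$ is within $\rho_k$ of the true one. So the interval $\{\sum_q\theta[q]\bar g_t^q:\theta\in\Theta\}$ has maximum at least $\alpha+\rho_k$ and minimum at most $\beta-\rho_k$. Its point closest to $\mu$ therefore lies between $\min\{\mu,\alpha+\rho_k\}$ and $\max\{\mu,\beta-\rho_k\}$. Applying Lemma 4 once more,
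$$\min\{\mu-\rho_k,\alpha\}\le g_t(x^t)\le\max\{\mu+\rho_k,\beta\}.\tag{9}$$
With (7), this proves (iii). The bound on $R^T$ follows by summing (i). $\square$

**Proof of Corollary 1.** In round $t$ of epoch $k$, define
$$e_t:=\begin{cases}(\rho_k-w/2)_+&\text{if }\hat\gamma_k\ge80\epsilon_k,\\512\epsilon_k&\text{otherwise.}\end{cases}$$
The agent knows $e_t$ before playing. On the events of Lemmas 1 and 4, we have $\hat\gamma_k\le\gamma$, so (8) and (9) give $v_t(x^t)\le e_t$.

By Theorem 1(b), the second case occurs only if $\epsilon_k>\gamma/160$. Such an epoch contributes $O(N\ell/\epsilon_k)$ to $\sum_te_t$. In the first case, an epoch contributes only if $\rho_k>w/2$. Since $\rho_k=120\sqrt{\ell/L_{k-1}}$ when $\nu=0$, it contributes $O(\ell/\rho_k)$. Both series are geometric, so $\sum_te_t=O(N\ell/\gamma+\ell/w)$.

Given the safe strategy, modify the agent as follows. Let $t$ be the next round of CROSS-FADE not yet executed. With probability $d/(d+e_t)$, execute it. Otherwise, play the safe strategy and discard the observation. As the human is fixed, the executed rounds have the law of an ordinary run. On its good event, each mixture gives the human a utility of at most
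$$\frac{d(\beta+e_t)+e_t(\beta-d)}{d+e_t}=\beta,$$
and symmetrically at least $\alpha$.

Conditionally on the ordinary run, the number of safe plays inserted before its round $t$ has mean at most $e_t/d$. Each has regret at most one. Adding the bound of Theorem 2(i), and $\delta T$ for the failure event, proves the claim. $\square$

## C Proofs omitted from Section 6

We identify $x$ with a distribution on $\{0,\dots,K\}$. A human is a sequence of vectors $p^s$, where $p^s[a]$ is the probability of answering $1$ to action $a$ in round $s$. Thus $g_s(x)=\sum_ax[a]p^s[a]$, and the human has speed $\nu$ if no entry moves by more than $\nu$ per round. All entries below lie in $[1/4,3/4]$.

Consider two humans whose entries differ by at most $\Delta$. Stop the interaction just after the choice of $x^\tau$, for a bounded stopping time $\tau$. Let $n$ be the expected number, against the first human, of earlier rounds in which the agent plays an action on which the two differ. Each such play contributes at most $16\Delta^2/3$ to the Kullback–Leibler divergence. By the chain rule and Pinsker's inequality, the two laws of the history satisfy
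$$\mathrm{TV}\le\Delta\sqrt{3n}.\tag{10}$$

We also use the implication
$$n\le\min\{t,2\Delta_m/\nu\}\quad\Longrightarrow\quad\Delta_m\sqrt{3n/m}\le0.04.\tag{11}$$
Indeed, $\Delta_m\le\sqrt{m/t}/50$ or $\Delta_m\le(m\nu)^{1/3}/50$, and either bound gives $n\Delta_m^2\le m/2500$.

**A hidden action that moves.** Let $\Delta:=\Delta_K$ and $\psi_h(s):=(\Delta-|\nu s-h\Delta|)_+$ for integers $h\ge0$. In every round, at most two of these numbers are positive, and their sum is $\Delta$. Given a base vector $\bar p$ and actions $a_h\in[K]$, define
$$p^s[a]:=\bar p[a]-\sum_{h:\,a_h=a}\psi_h(s),\qquad H_s:=\frac1\Delta\sum_h\psi_h(s)\,x^s[a_h].$$
Each entry is piecewise linear in $s$ with slopes in $\{0,\pm\nu\}$, so this human has speed $\nu$. In every round, some action is lowered by at least $\Delta/2$, and
$$g_s(x^s)=\bar p^\top x^s-\Delta H_s.$$

**Lemma 6.** *For every agent and every nonempty $W\subseteq[t]$, some choice of $(a_h)$ gives $\frac1{|W|}\sum_{s\in W}H_s\le1/8$ with probability at least $1/2$.*

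*Proof.* Draw the $a_h$ independently and uniformly. Fix $s\le t$ and $h$ with $\psi_h(s)>0$, and condition on all hidden actions except $a_h$. As a reference, take the human obtained by deleting the term $\psi_h$.

The number $n$ of rounds before $s$ with $\psi_h>0$ is at most $\min\{t,2\Delta/\nu\}$. Let $n_a$ be the expected number of plays of $a$ in those rounds against the reference, so that $\sum_an_a\le n$. By (10), concavity of the square root, and (11),
$$\mathbb E\big[x^s[a_h]\big]\le\frac1K+\frac1K\sum_{a\in[K]}\Delta\sqrt{3n_a}\le0.06.$$
Hence $\mathbb E[H_s]\le0.06$. Markov's inequality proves the claim on average over $(a_h)$, and therefore for some choice. $\square$

**Proof of Theorem 3.** (a) The first human is fixed, with $p[0]=1/4$ and $p[a]=5/8$ for $a\ge1$. The second adds $(\Delta_1-\nu(t-s)_+)_+$ to every entry in round $s$. Both have speed $\nu$ and margin at least $1/8$. They differ in at most $\min\{t,\Delta_1/\nu\}$ rounds before $t$. By (10) and (11), the two laws of $x^t$ are within $0.04$ in total variation.

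In round $t$, the two utilities of any strategy differ by exactly $\Delta_1$. So no strategy is at distance less than $\Delta_1/2$ from $1/2$ against both humans. Against one of them, the stated event has probability at least $0.48$.

(b) Use the hidden-action human with all entries of $\bar p$ equal to $1/2+\Delta/4$. Its margin is at least $\Delta/4$, and $g_t(x^t)=1/2+\Delta/4-\Delta H_t$. Apply Lemma 6 with $W=\{t\}$.

(c) Use $\bar p[0]=1/2-\gamma$ and $\bar p[a]=1/2+\gamma$ for $a\ge1$. The margin is at least $\gamma$, and
$$g_s(x^s)=\tfrac12+\gamma\big(2f_s(x^s)-1\big)-\Delta H_s.$$
Respecting the band thus forces $f_s(x^s)\le1/2+\Delta H_s/(2\gamma)$.

In round $s$, some action is lowered by an amount $u\in[\Delta/2,\Delta]$. Playing it with probability $\gamma/(2\gamma-u)\le1$, and action $0$ otherwise, gives the human exactly $1/2$. Hence
$$\mathrm{OPT}_s\ge\frac\gamma{2\gamma-u}\ge\frac12+\frac\Delta{8\gamma}.$$
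Every round that respects the band therefore has $r_s(x^s)\ge\frac\Delta{8\gamma}(1-4H_s)$. Lemma 6 concludes the proof. $\square$

**Proof of Theorem 4.** Consider the fixed human with $p[0]=1/2$, $p[1]=1/4$, and $p[a]=3/4$ for $a\ge2$. The expected regret against this human is the expected number of plays of nonzero actions.

Let $D:=\lceil1/\nu\rceil\le2/\nu$. After round $T/2$ there are at least $\nu T/4-2\ge\nu T/8$ disjoint blocks of $D$ rounds, each followed by at least $D$ more rounds. So in one such block, the event $A$ that only action $0$ is played has probability at least $0.92$.

For $a\in\{2,\dots,K\}$, let the human $P_a$ agree with the fixed human until this block. It then makes three successive changes at speed $\nu$:

1. It lowers $p[a]$ to $1/4$.
2. It raises $p[1]$ to $3/4$, finishing by the end of the block.
3. Starting after the block, it raises $p[0]$ to $1/2+w$, which takes $\lceil w/\nu\rceil\le D$ rounds.

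Its margin is always at least $1/4$. Let $Q$ be the reference human that makes only changes 2 and 3, at the same times. All these humans agree before the block, and agree on action $0$ during it. So $A$ has the same probability against each of them. Given $A$, the history up to the end of the block also has the same law.

Put $\zeta_s:=1-x^s[0]$. After the block, respecting the band against $P_a$ requires
$$x^s[a]\ge\frac{\zeta_s}2-w+2\Big(p^s[0]-\frac12\Big)(1-\zeta_s).$$
Let $\tau$ be the first round after the block with $\zeta_\tau>4w$ or $p^\tau[0]=1/2+w$. If $\zeta_\tau>4w$, the right side exceeds $\zeta_\tau/4$. Otherwise $\zeta_\tau\le1/2$, and the right side equals $\zeta_\tau/2+w(1-2\zeta_\tau)$, which again exceeds $\zeta_\tau/4$. Thus, respecting the band in round $\tau$ implies the event $E_a:=\{x^\tau[a]>\zeta_\tau/4\}$. At most three of these events hold at once.

Fewer than $w/\nu$ rounds lie strictly between the block and $\tau$, and each has $\zeta_s\le4w$. The expected number of nonzero actions played in them is at most $4w^2/\nu\le K/25$. Apply (10) to $Q$ and $P_a$, conditionally on $A$, and average over $a$. The average probability of respecting the band in round $\tau$ is at most
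$$0.08+\frac3{K-1}+\frac12\sqrt{\frac{3K}{25(K-1)}}<\frac12.$$
Some $P_a$ therefore has the required property. $\square$
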